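# Fractional Langevin Limits of the Reversible Jump Algorithm for Product Targets on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nested models with i.i.d. parameters, Gagnon, Bédard and Desgagné (2019) showed that the model indicator of a reversible jump algorithm converges to a Langevin diffusion. We show that the limit is of a different nature when the models are trees explored by the usual grow and prune moves. We consider $d$-ary trees, $d\ge2$, that are uniform given their size and carry i.i.d. parameters. The size has a regular distribution centred at $n$ with spread $w_n$. The chain is stationary, and new parameters are drawn either exactly or from a suitably dominating proposal. When $\sqrt n\ll w_n\ll n$, the standardised size, observed on the scale of $n(w_n^2/n)^{1/(2H)}$ iterations, converges weakly to the solution of a fractional Langevin equation driven by fractional Brownian motion. The Hurst index $H=0.395\ldots$ solves $\Gamma(1-2H)=2\Gamma(1-H)^2$ and does not depend on $d$. When $w_n=\sqrt n$, the limit solves another Langevin equation with memory, which we identify. If the size is asymptotically normal, both limits are non-Markovian and have non-integrable autocorrelations, even when the acceptance rate of model switches tends to one.

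## 1. Introduction

Much of the advice on tuning Markov chain Monte Carlo methods comes from scaling limits. Following Roberts, Gelman and Gilks (1997), one takes a target with a simple structure, lets its dimension grow, and shows that a summary of the chain converges to a diffusion. The time scale gives the cost of the algorithm, and the speed of the diffusion gives a criterion to optimise.

Gagnon et al. (2019) brought this programme to the reversible jump (RJ) algorithm of Green (1995). Their models are nested and their parameters are independent and identically distributed (i.i.d.). The model indicator converges to a Langevin diffusion whose speed is the rate of accepted model switches. Integrating autocorrelation functions (ACFs) then yields a rule for the proportion of parameter updates. They expected the rule to be robust, and proposed their work as a first step towards limits for other RJ algorithms. Later results include a piecewise deterministic limit for a non-reversible sampler of nested models (Gagnon and Doucet, 2021), a large-sample limit (Gagnon, 2021), and bounds on convergence rates (Qin, 2023). These limits are all Markov processes.

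Nested models are special, because each of them can be enlarged in only one way. In this paper, we keep the product structure and allow the hierarchy to branch: each parameter in the model makes $d\ge2$ others eligible. Models are then trees. The resulting moves are the grow and prune moves of Bayesian CART (Chipman, George and McCulloch, 1998; Denison, Mallick and Smith, 1998), and the birth and death moves used for wavelet trees by Hawkins and Sambridge (2015). Our target is uniform over trees of a given size, as are the tree priors in the last two papers. Kim and Ročková (2023) bound mixing times for Bayesian CART, but we know of no scaling limit for these samplers.

Since the size of the tree moves by $\pm1$, one might expect it to diffuse across a window of width $w_n$ in about $w_n^2$ iterations. We prove, in stationarity and under the regularity conditions of Section 2, that it does not. For trees with about $n$ nodes and $\sqrt n\ll w_n\ll n$, the time scale is longer by a factor $(w_n^2/n)^{0.2649\ldots}$. The limit solves a fractional Langevin equation of the type studied by Li, Liu and Lu (2017), with Hurst index $H=0.395\ldots$ for every $d\ge2$. For $w_n=\sqrt n$, which is the scaling of Gagnon et al., the time scale is still $n$, but the limiting equation has a long memory. When the size is asymptotically normal, their measure of inefficiency is infinite for every tuning.

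Two ingredients have a history of their own. The continuous-time process that adds and deletes leaves at constant rates is a rooted version of the uniform model of Puha (1999, 2000). Its return probability solves a schematic mode-coupling equation from the physics of glasses (Leutheusser, 1984; Bengtzelius, Götze and Sjölander, 1984). The exponent $H$ is well known in that theory, where it is obtained by asymptotic expansion (Götze, 2009). We include a proof of the power law that we need. In a related direction, van der Hoek, Rosa and Everaers (2024) observed numerically that an algorithm moving the leaves of a tree of fixed size is slower than diffusive.

Our contribution is the weak convergence theorem. The usual convergence of generators is not available, because the size is not asymptotically Markov. Instead, we cut the tree along a random skeleton into independently evolving pieces, and use time reversal to find how they respond to a small deterministic change in the birth rate. Monotonicity then lets us replace this deterministic change by the random one that the acceptance step produces.

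The results are stated in Section 3 and discussed in Sections 4 and 5. The proofs are in Sections 6 to 8.

## 2. Sampling Context

Fix $d\ge2$ and write $D:=d/(d-1)$. The *nodes* are the vertices of the infinite tree with root $o$ in which every vertex has $d$ children. A *tree* $T$ is a finite, possibly empty, set of nodes that contains the ancestors of its elements.

A node is *available* if adding it to $T$ gives a larger tree. It is *removable* if it belongs to $T$ and has no child in $T$. A tree with $k$ nodes has $(d-1)k+1$ available nodes, and we write $\ell(T)$ for its number of removable nodes. There are $\mathcal C_k:=\binom{dk}{k}/((d-1)k+1)$ trees with $k$ nodes. In Bayesian CART, $d=2$, the nodes of $T$ are the splits, and the available nodes are the terminal cells.

The target is
$$
\pi_n(T,\mathbf x)=\frac{p_n(|T|)}{\mathcal C_{|T|}}\prod_{v\in T}f(x_v),\tag{1}
$$
where $p_n$ is a probability mass function and $f$ is a positive density. Let $q$ be another positive density, and let $\tau,\tau_+,\tau_-$ be positive constants that sum to 1. From a state with $|T|=k$, the algorithm makes one of three moves.

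1. With probability $\tau$, update $\mathbf x$ with any kernel that is reversible for $\prod_{v\in T}f(x_v)$, for instance a random walk Metropolis kernel.

2. With probability $\tau_+$, choose an available node $v$ uniformly, draw $x_v\sim q$, and propose $T'=T\cup\{v\}$. Accept with probability $1\wedge\mathsf R$, where
$$
\mathsf R:=\frac{f(x_v)}{q(x_v)}\,\frac{\tau_-}{\tau_+}\,\frac{(d-1)k+1}{\ell(T')}\,r_k,\qquad r_k:=\frac{p_n(k+1)\,\mathcal C_k}{p_n(k)\,\mathcal C_{k+1}}.\tag{2}
$$

3. With probability $\tau_-$, choose a removable node uniformly, if there is one, and propose to delete it. Accept with probability $1\wedge\mathsf R^{-1}$, where $\mathsf R$ is the ratio of the reverse birth.

We denote by $K(m)$ the size of the tree after $m$ iterations, and we make two assumptions.

**Assumption 1.** Either $q=f$, or $\sup f/q<\tau_+/\tau_-$.

The first case also describes samplers in which the parameters are integrated out. The second contains the design of Gagnon et al., where $f/q\le A/2$ and $\tau_+=A\tau_-$, so that $\tau_-=(1-\tau)/(A+1)$.

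**Assumption 2.** Either $w_n=\sqrt n$, or $w_n/\sqrt n\to\infty$ and $w_n/n\to0$. There is a probability density $e^{-V}$, with $V'$ Lipschitz, such that $(K-n)/w_n$ converges in distribution to $e^{-V}$ when $K\sim p_n$. Moreover, for every $M$,
$$
\max_{|k-n|\le Mw_n}\left|w_n\log\frac{p_n(k+1)}{p_n(k)}+V'\Big(\frac{k-n}{w_n}\Big)\right|\to0.\tag{3}
$$

For example, the Poisson distribution with mean $n$ satisfies Assumption 2 with $w_n=\sqrt n$ and $e^{-V}$ standard normal.

## 3. Asymptotic Behaviour of the RJ Algorithm

### 3.1. Weak Convergence Results

Let $H$ be the solution in $(0,1/2)$ of
$$
\Gamma(1-2H)=2\,\Gamma(1-H)^2.\tag{4}
$$
It is unique because $\Gamma(1-2x)/\Gamma(1-x)^2$ increases from 1 to $\infty$ on this interval. Numerically, $H=0.3952\ldots$ We use the transform $\mathcal L\phi(s):=s\int_0^\infty e^{-st}\phi(t)\,\mathrm dt$.

Consider the continuous-time process in which each available node is added at rate $b_0:=1/(d-1)$ and each removable node is deleted at rate $D^d$. Let $u_0(t)$ be the probability that it is empty at time $t$ when it starts empty. Set
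$$
g:=d\,u_0-(d-1),\qquad \psi(x):=\Big(1+\frac{x}{d-1}\Big)^d-1-Dx .
$$
For binary trees, $\psi(x)=x^2$.

**Proposition 1.** *The function $g$ is completely monotone and decreases from 1 to 0. The transforms $G:=\mathcal Lg$ and $Q:=\mathcal L(\psi\circ g)$ satisfy*
$$
s+Q(s)=\frac{D\,G(s)^2}{1-G(s)}.\tag{5}
$$
*There is a continuous increasing function $\sigma_0$ with $\sigma_0(0)=0$ and $\mathcal L\sigma_0=2/(s+Q)$. For some $c_0\in(0,\infty)$, as $t\to\infty$,*
$$
g(t)\sim c_0t^{-H},\qquad \sigma_0(t)\sim c_1t^{2H},\qquad c_1:=\frac{2}{Dc_0^2\,\Gamma(1-H)^2\,\Gamma(1+2H)}.
$$

*Proof.* See Section 8. ∎

Define
$$
\Lambda_n:=\Big(\frac{w_n^2}{n}\Big)^{1/(2H)},\qquad Z^n(t):=\frac{K(\lfloor n\Lambda_nt\rfloor)-n}{w_n},\qquad \lambda:=\tau_+\wedge\tau_- .
$$
Let $\sigma:=\sigma_0$ if $w_n=\sqrt n$, and $\sigma(t):=c_1t^{2H}$ otherwise. Let $W$ be the continuous centred Gaussian process with $W(0)=0$ and $\mathbb E(W(t)-W(r))^2=\sigma(|t-r|)$. In the second case, $W$ is a multiple of fractional Brownian motion with Hurst index $H$.

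**Theorem 1.** *Let $d\ge2$, suppose that Assumptions 1 and 2 hold, and start the RJ algorithm from $\pi_n$. Then, in the Skorokhod topology,*
$$
\{Z^n(t):t\ge0\}\Rightarrow\{Z(\lambda t):t\ge0\},
$$
*where $Z(0)\sim e^{-V}$ is independent of $W$, and $Z$ is the unique continuous solution of*
$$
Z(t)=Z(0)-\frac12\int_0^tV'(Z(t-r))\,\mathrm d\sigma(r)+W(t).\tag{6}
$$

*Proof.* See Section 6. ∎

With $\sigma(t)=2t$, equation (6) would be the Langevin equation that Gagnon et al. obtain for nested models, that is, for $d=1$. Thus the index drops from $1/2$ to $H$ as soon as the hierarchy branches, and further branching does not change it.

**Corollary 1.** *In Theorem 1, suppose that $e^{-V}$ is the standard normal density. Then $Z$ is a stationary Gaussian process, and its ACF $\rho$ satisfies*
$$
\mathcal L\rho=\frac{1}{1+\mathcal L\sigma/2},\qquad \rho(t)\sim c_2t^{-2H},\qquad c_2:=\frac{2}{c_1\Gamma(1+2H)\Gamma(1-2H)}.\tag{7}
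$$
*In particular, $Z$ is not Markov and $\int_0^\infty\rho=\infty$. If also $\mathbb EZ^n(0)^2\to1$, then the integrated autocorrelation time of $K$, divided by $n\Lambda_n$, tends to infinity.*

*Proof.* See Section 8. ∎

### 3.2. Optimisation

Under Assumption 1, the tuning affects the limit only through the factor $\lambda$. When $q=f$, the best choice for a given $\tau$ is therefore $\tau_+=\tau_-$.

To choose $\tau$, Gagnon et al. take $w_n=\sqrt n$ and $\lambda=(1-\tau)/(A+1)$, and add two integrated ACFs. One belongs to the model indicator. The other belongs to an Ornstein–Uhlenbeck process with ACF $e^{-c\tau t}$, which represents a normal parameter. By Corollary 1, this sum is infinite on trees.

We may instead add the variances of the two time averages over $[0,t]$. For large $t$, their leading terms are
$$
\frac{c_2}{(1-H)(1-2H)}\Big(\frac{(1-\tau)t}{A+1}\Big)^{-2H}+\frac{2}{c\tau t}.
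$$
As $t\to\infty$, the minimiser of this expression is asymptotic to a constant multiple of $(A+1)^{-H}t^{H-1/2}$. The power $A^{-1/2}$ of the nested case thus becomes $A^{-H}$, and longer runs call for a larger share of model switches. This is a calculation on limiting processes, in which we borrow the description of the parameter from Gagnon et al.

## 4. Practical Considerations

**Acceptance rates do not reveal the slowdown.** If $q=f$ and $\tau_+=\tau_-$, the acceptance rate of model switches tends to 1 (see Section 6.2). The slowdown comes from memory: a node that has just been added is removable, so accepted moves tend to be undone. In the setting of Corollary 1, the variance of a time average of $Z$ decays like $t^{-0.79\ldots}$ instead of $t^{-1}$.

**The choice of the node can change the exponent.** Luczak and Winkler (2004) proved that, for all $d$ and $k$, there is a kernel that adds one available node and maps the uniform law on trees of size $k$ to the uniform law on trees of size $k+1$. It is explicit for $d=2$; see Caraceni, Curien and Stephenson (2024). Take $q=f$ and $\tau_+=\tau_-$, and use this kernel for births and its time reversal for deaths. The shape then cancels from the acceptance ratio, which becomes $p_n(k\pm1)/p_n(k)$. Hence $K$ is exactly the nearest-neighbour Metropolis chain of the nested case. This observation concerns the size only, and says nothing about the mixing of the shape.

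## 5. Conclusion

For the product target (1), under Assumptions 1 and 2, we have found the scaling limit of the model size in the standard RJ sampler on trees. It solves a Langevin equation with memory, whose exponent is the same for all $d\ge2$. The diffusive description of RJ algorithms, and the tuning rules drawn from it, therefore depend on the geometry of the model space.

The target is idealised, since no likelihood favours one shape over another. We have not treated such likelihoods, proposals outside Assumption 1, or spreads $w_n$ of order $n$.

## 6. Proof of Theorem 1

We write $w=w_n$ and $\Lambda=\Lambda_n$, so that $w=\sqrt n\,\Lambda^H$. We fix a horizon $L$. Step functions are right-continuous functions on $[0,L]$ with finitely many steps. The positive constants $c,C$ may change from line to line and never depend on $n$. Set
$$
\mathcal I\beta(t):=\frac12\int_0^t\beta(t-r)\,\mathrm d\sigma(r).
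$$

### 6.1. The Free Process

The *free process* with birth rate $b(\cdot)$ adds each available node at rate $b(t)$ and deletes each removable node at rate $D^d$. For bounded $b$ it is dominated by a linear pure birth process, so it does not explode.

We build all processes from the same independent clocks. Each node has a Poisson process of rate $D^d$, at whose times it is deleted if removable. It also has a Poisson process of unit intensity on $[0,\infty)^2$. At a point $(t,y)$ of the latter, the node is added if it is available and $y$ is at most its current birth rate.

This construction is monotone. If one tree is initially contained in another and always has smaller birth rates, the inclusion persists. Indeed, a node added to the smaller tree has all its ancestors in the larger one, and a node deleted from the larger tree has no child in the smaller one.

The following lemma is proved in Section 7.

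**Lemma 1.** *Let $k_n\sim n$, and let the initial tree be uniform among trees with $k_n$ nodes. There is a random variable $b$, constructed from this tree and auxiliary randomness independent of the clocks, such that $w\log(b/b_0)\to0$ in probability and the following holds. For a step function $\beta$, let $K^\beta(t)$ be the size at time $\Lambda t$ of the free process with birth rate $b\exp\{\beta(\cdot/\Lambda)/w\}$. Then*
$$
\frac{K^0-k_n}{w}\Rightarrow W,\qquad \sup_{t\le L}\Big|\frac{K^\beta(t)-K^0(t)}{w}-\mathcal I\beta(t)\Big|\to0\ \text{ in probability}.
$$

### 6.2. A Change of Clock

Let $M_n\to\infty$ so slowly that $M_nw=o(n)$ and (3) holds with $M=M_n+1$. Let $\mathcal G_n$ be the set of trees whose size $k$ satisfies
$$
|k-n|\le M_nw,\qquad |\ell(T)/k-D^{-d}|\le n^{-1/3}.
$$

By the cycle lemma, the numbers of children in a uniform tree with $k$ nodes are, up to order, $k$ independent $\mathrm{Bin}(d,1/d)$ variables conditioned to sum to $k-1$. This event has probability at least $ck^{-1/2}$. Hoeffding's inequality gives, for $k\sim n$,
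$$
\mathbb P\big(|\ell(T)/k-D^{-d}|>n^{-1/3}\big)\le C\sqrt n\,e^{-n^{1/3}}.\tag{8}
$$
Since $\Lambda$ grows at most polynomially, stationarity shows that, with probability tending to 1, the chain can leave $\mathcal G_n$ within $O(n\Lambda)$ iterations only by violating the condition on $k$.

We have $\mathcal C_k/\mathcal C_{k+1}=b_0D^{-d}(1+O(1/k))$. Hence, uniformly on $\mathcal G_n$,
$$
r_k=b_0D^{-d}\exp\Big\{\frac{-V'((k-n)/w)+o(1)}{w}\Big\},\qquad \frac{r_k}{r_{k-1}}=1+o(1/w).
$$
In particular, the product of the last two factors of $\mathsf R$ in (2) tends to 1.

Suppose that $q=f$. In one iteration, a given removable node is deleted with probability
$$
\delta(T):=\min\Big\{\frac{\tau_-}{\ell(T)},\ \frac{\tau_+}{((d-1)(k-1)+1)\,r_{k-1}}\Big\},
$$
and a given available node is added, producing $T'$, with probability $r_k\delta(T')$. In the second case of Assumption 1, we have $\mathsf R<1$ for all moves from $\mathcal G_n$ when $n$ is large. Deaths are then always accepted, and $f/q$ integrates to 1 in the probability of a birth. The same formulas therefore hold, whatever the current parameters.

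Since $|\ell(T')-\ell(T)|\le1$ and $w=o(n)$, we have, uniformly on $\mathcal G_n$,
$$
\delta(T)\sim\lambda D^d/n,\qquad \delta(T')/\delta(T)=1+o(1/w).
$$
Give an iteration started from $T$ an exponential duration with rate $D^d/\delta(T)\sim n/\lambda$, and stop when the tree leaves $\mathcal G_n$. In this clock, each removable node is deleted at rate exactly $D^d$, and each available node is added at a rate
$$
b_0\exp\Big\{\frac{-V'((k-n)/w)+o(1)}{w}\Big\}.\tag{9}
$$
We realise this process with the clocks of Section 6.1, and denote its standardised size at time $\Lambda t$ by $\hat Z^n(t)$.

Until the process is stopped, iteration $\lfloor n\Lambda t\rfloor$ occurs at time $\Lambda(\lambda t+o(1))$ in probability, uniformly for bounded $t$. It is thus enough to prove that, for every $L$, the process is not stopped before time $\Lambda L$ with probability tending to 1, and that $\hat Z^n\Rightarrow Z$ on $[0,L]$.

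### 6.3. Proof of the Convergence

Let $c_V$ be a Lipschitz constant of $V'$, and choose $\gamma$ such that $c_V\int_0^Le^{-\gamma r}\,\mathrm d\sigma(r)\le1$. Then $z\mapsto\mathcal I(V'(z))$ is a contraction with ratio $1/2$ for the norm $\sup_{t\le L}e^{-\gamma t}|z(t)|$. The equation $z=x-\mathcal I(V'(z))$ therefore has a unique solution, which is a Lipschitz function of $x$ in the uniform norm. In particular, (6) is well posed.

Apply Lemma 1 conditionally on $K(0)$, and let $\tilde Z^n$ solve
$$
\tilde Z^n=\frac{K^0-n}{w}-\mathcal I(V'(\tilde Z^n)).
$$
The lemma holds for every sequence $k_n\sim n$, so $(K^0-n)/w\Rightarrow Z(0)+W$ with independent summands. Consequently, $\tilde Z^n\Rightarrow Z$.

Fix $\eta>0$, and take $\eta'>0$ with $\eta'\sigma(L)\le\eta/4$. Since $\tilde Z^n$ has a continuous limit, there is a finite deterministic family of step functions with the following property. For large $n$, with probability at least $1-\eta$, the family contains $\beta^+$ and $\beta^-$ such that
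$$
\eta'\le\pm\big(\beta^\pm(t)+V'(\tilde Z^n(t))\big)-c_V\eta e^{\gamma t}\le2\eta',\qquad t\le L.\tag{10}
$$
Lemma 1 applies to all members of the family simultaneously.

Let $t^*$ be the first time at which $|\hat Z^n-\tilde Z^n|\ge\eta e^{\gamma t}$ or the process is stopped. By (9) and (10), with probability at least $1-\eta-o(1)$, the birth rates up to $t^*$ lie between those defining $K^{\beta^-}$ and $K^{\beta^+}$. Monotonicity holds path by path, so it does not matter that the choice of $\beta^\pm$ depends on the clocks. We obtain, for $t\le t^*\wedge L$,
$$
|\hat Z^n(t)-\tilde Z^n(t)|\le\mathcal I\big(c_V\eta e^{\gamma\,\cdot}+2\eta'\big)(t)+o_{\mathbb P}(1)\le\tfrac34\eta e^{\gamma t}+o_{\mathbb P}(1).
$$
This excludes the first way of reaching $t^*$. It also keeps $\hat Z^n$ bounded in probability, which together with (8) excludes the second. Hence $t^*>L$ with probability at least $1-\eta-o(1)$. Letting $\eta\to0$ completes the proof. ∎

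## 7. Results Used in the Proof of Theorem 1

For $0\le\varepsilon<1$, put $\alpha:=(1-\varepsilon)/d$, $\bar\alpha:=1-\alpha$, and
$$
\mu_\varepsilon(T):=\alpha^{|T|}\bar\alpha^{(d-1)|T|+1},\qquad b_\varepsilon:=D^d\alpha\bar\alpha^{d-1}.
$$
Thus $\mu_\varepsilon$ is the law of the cluster of the root in site percolation with parameter $\alpha$, and it decreases stochastically with $\varepsilon$. For $\varepsilon>0$, the size has mean $\alpha/\varepsilon$ and variance $\alpha\bar\alpha/\varepsilon^3$. The rate $b_\varepsilon$ also decreases with $\varepsilon$, and $\log(b_\varepsilon/b_0)\sim-D\varepsilon^2/2$ as $\varepsilon\to0$.

The free process $(T_t)$ with birth rate $b_\varepsilon$ is reversible for $\mu_\varepsilon$. Let $X_t:=|T_t|-|T_0|$ and
$$
u_\varepsilon(t):=\mathbb P_\varnothing(T_t=\varnothing),\qquad g_\varepsilon:=d\,u_\varepsilon-(d-1),
$$
$$
\phi_\theta(t):=\mathbb E_\varnothing e^{\theta|T_t|},\qquad \Phi_\theta(t):=\mathbb E_{\mu_\varepsilon}e^{\theta X_t}.
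$$
By the spectral theorem, $u_\varepsilon$ is completely monotone. It decreases to $\bar\alpha$, and $-u_\varepsilon'\le b_\varepsilon\le1$. Of the results in this section, only the next one is used in the proof of Proposition 1.

**Lemma 2.** *We have $g\le g_\varepsilon\le g+2\varepsilon$ and*
$$
s+D^d\mathcal L(u_\varepsilon^d)=\frac{b_\varepsilon\,\mathcal Lu_\varepsilon}{1-\mathcal Lu_\varepsilon}.\tag{11}
$$
*For imaginary $\theta$,*
$$
\phi_\theta(t)=1+\int_0^t\big(e^\theta\phi_\theta(t-r)^d-1\big)\big(-u_\varepsilon'(r)\big)\,\mathrm dr,\tag{12}
$$
$$
\Phi_\theta=\bar\alpha+\alpha\Phi_\theta^d+\bar\alpha\Delta_\theta,\qquad \Delta_\theta(t):=\int_0^t\big(1-e^{-\theta}\phi_{-\theta}(t-r)^d\big)\,\mathrm d\phi_\theta(r).\tag{13}
$$

*Proof.* Start the processes with rates $b_\varepsilon$ and $b_0$ from the same tree with law $\mu_0$. The first stays inside the second. At time $t$, the first is empty with probability at most $\mu_\varepsilon(\varnothing)$, and the second with probability $\mu_0(\varnothing)$. Restricting to an empty initial tree gives $0\le\mu_0(\varnothing)(u_\varepsilon-u_0)\le\varepsilon/d$. This proves the first claim.

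Now forbid the root to be added or deleted. Then $\varnothing$ is absorbing, and in a nonempty tree the $d$ subtrees of the root evolve independently. This process is also reversible for $\mu_\varepsilon$. Let $R$ and $R^\circ$ be the resolvents at $s$ of the original and modified processes, and put $\nabla F:=F(\{o\})-F(\varnothing)$. The generators differ by a bounded operator of rank one, so, for bounded $F$,
$$
RF=R^\circ F+(\nabla RF)\,R^\circ\big(b_\varepsilon\mathbf 1_\varnothing-D^d\mathbf 1_{\{o\}}\big).\tag{14}
$$
Apply $\nabla$ to solve for $\nabla RF$, and then evaluate (14) at $\varnothing$. This gives
$$
sRF(\varnothing)-F(\varnothing)=b_\varepsilon\nabla RF=\frac{b_\varepsilon}{s+b_\varepsilon+D^d\mathcal L(u_\varepsilon^d)}\;s\nabla R^\circ F.
$$
The choice $F=\mathbf 1_\varnothing$ shows that the fraction equals $1-\mathcal Lu_\varepsilon$, which is (11). For $F_\theta(T):=e^{\theta|T|}$ we have $s\nabla R^\circ F_\theta=\mathcal L(e^\theta\phi_\theta^d-1)$, and (12) follows.

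Finally, take $F=F_\theta$ in (14), multiply by $sF_{-\theta}$, and integrate against $\mu_\varepsilon$. Since $R^\circ$ is symmetric and $D^d\mu_\varepsilon(\{o\})=b_\varepsilon\bar\alpha$, we get
$$
\mathcal L\Phi_\theta=\mathcal L(\bar\alpha+\alpha\Phi_\theta^d)+\bar\alpha\,\mathcal L(\phi_\theta-1)\,\mathcal L(1-e^{-\theta}\phi_{-\theta}^d).
$$
This is the transform of (13). ∎

**Lemma 3.** *There are $c,C$, depending only on $d$, such that, for $0<\varepsilon\le1/2$, $t>0$ and complex $\theta$,*
$$
|\mathbb E_{\mu_\varepsilon}e^{\theta X_t}-1|\le C|\theta|^2t^{2H}/\varepsilon\qquad\text{whenever}\quad|\theta|\le c\min\{(1+t)^{-2H},\,\varepsilon t^{-H}\}.
$$
*Moreover, $\sigma_\varepsilon(t):=(\varepsilon/\alpha)\,\mathbb E_{\mu_\varepsilon}X_t^2$ satisfies $\Lambda^{-2H}\sigma_\varepsilon(\Lambda t)\to\sigma(t)$ if $\varepsilon\Lambda^H\to0$.*

*Proof.* For $\theta\ge0$, the quantity $\mu_\varepsilon(e^{\theta|T|})-1$ is the limit of the iterates, started at 0, of the increasing map $x\mapsto\alpha(e^\theta(1+x)^d-1)$. For $x,\theta\le1$, this map is at most $(1-\varepsilon)x+C\alpha\theta+Cx^2$. When $\theta\le c\varepsilon^2$, it therefore maps $[0,2C\alpha\theta/\varepsilon]$ into itself. Thus, for all $\varepsilon\in(0,1)$,
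$$
\mu_\varepsilon(e^{\theta|T|})-1\le C\alpha\theta/\varepsilon,\qquad 0\le\theta\le c\varepsilon^2.\tag{15}
$$

Equation (12) is that of a Bellman–Harris process. Give the nodes i.i.d. delays $\xi_v\in(0,\infty]$ with $\mathbb P(\xi_v>t)=u_\varepsilon(t)$. Let $\Upsilon_t$ count the nodes $v$ for which the delays of $v$ and its ancestors sum to at most $t$. Then $\mathbb Ee^{\theta\Upsilon_t}$ solves (12), and Gronwall's inequality shows that it equals $\phi_\theta(t)$.

The process $\Upsilon$ is increasing. Also, $\Upsilon_t$ is at most the size of the root cluster of $\{v:\xi_v\le t\}$. This is a percolation cluster with parameter $1-u_\varepsilon(t)\le t\wedge1$, so its law is $\mu_{g_\varepsilon(t)}$. By (15) and $g_\varepsilon\ge g$, for complex $|\theta|\le cg(t)^2$,
$$
\int_0^t|\mathrm d\phi_{\pm\theta}|\le\mathbb Ee^{|\theta|\Upsilon_t}-1\le C|\theta|(t\wedge1)/g(t).
$$
On this disc, $\Delta_\theta(t)$ is therefore analytic, and Proposition 1 gives
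$$
|\Delta_\theta(t)|\le C|\theta|^2(t\wedge1)/g(t)^2\le C|\theta|^2t^{2H}.
$$

With $y=\Phi_\theta(t)-1$, equation (13) reads
$$
y=\varepsilon^{-1}\big\{\alpha\big((1+y)^d-1-d\,y\big)+\bar\alpha\Delta_\theta(t)\big\}.
$$
If $|\Delta_\theta(t)|\le c\varepsilon^2$, the right side is a contraction of the disc $|y|\le2c\varepsilon$. Its fixed point is analytic in $\theta$ and satisfies $|y|\le2|\Delta_\theta(t)|/\varepsilon$. By continuity, it agrees with $\Phi_\theta(t)-1$ for small imaginary $\theta$. A characteristic function that extends analytically to a disc around the origin is given there by the corresponding exponential moments (Lukacs, 1970, Section 7.1). This proves the first claim.

Let $m(t):=\mathbb E\Upsilon_t$. The terms of order $\theta^2$ in (13) give
$$
\sigma_\varepsilon(t)=\frac{2\bar\alpha}{\alpha}\int_0^t\big(1+d\,m(t-r)\big)\,\mathrm dm(r),
$$
so $\sigma_\varepsilon$ is increasing. With $G_\varepsilon:=\mathcal Lg_\varepsilon$, the terms of order $\theta$ in (12) give $1+d\,\mathcal Lm=1/G_\varepsilon$. Hence
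$$
\mathcal L\sigma_\varepsilon=\frac{2\bar\alpha}{d\,\alpha}\,\frac{1-G_\varepsilon}{G_\varepsilon^2}.
$$
By (5), the same formula holds for $\sigma_0$. Since $|G_\varepsilon-G|\le2\varepsilon=o(G(s/\Lambda))$, we obtain $\Lambda^{-2H}\mathcal L\sigma_\varepsilon(s/\Lambda)\to\mathcal L\sigma(s)$ for all $s>0$. The continuity theorem for Laplace transforms proves the second claim. ∎

We next prove the analogue of Lemma 1 for a forest of independent trees.

**Lemma 4.** *Suppose that $\varepsilon=\varepsilon_n$ and $N=N_n$ satisfy*
$$
n\varepsilon^2\to\infty,\qquad w\varepsilon^2\to0,\qquad N\alpha/(n\varepsilon)\to\chi\in[0,1].
$$
*Run $N$ independent free processes from $\mu_\varepsilon$ with birth rate $b_\varepsilon\exp\{\beta(\cdot/\Lambda)/w\}$, where $\beta$ is a step function. Let $wY^\beta(t)$ be the change in their total size by time $\Lambda t$. Then*
$$
Y^0\Rightarrow\sqrt\chi\,W,\qquad \sup_{t\le L}|Y^\beta(t)-Y^0(t)-\chi\mathcal I\beta(t)|\to0\ \text{ in probability}.
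$$
*If $\chi>0$, the standardised initial total size converges jointly to a standard normal variable independent of $W$.*

*Proof.* Let $y^\beta$ be the contribution of one tree to $Y^\beta$, and fix $B>\sup|\beta|$. Note that $\varepsilon\Lambda^H\le\varepsilon\sqrt w\to0$.

*Step 1: the stationary forest.* By Lemma 3,
$$
N|\mathbb Ee^{\theta y^0(t)}-1|\le C|\theta|^2t^{2H}\quad\text{for}\quad|\theta|\le a_n(t):=c\min\Big\{\frac{w}{(1+\Lambda t)^{2H}},\frac{\varepsilon\sqrt n}{t^H}\Big\}.\tag{16}
$$
The radius $a_n(t)$ tends to infinity uniformly in $t\le L$, because $w\Lambda^{-2H}=n/w$. Cauchy's estimates give $N|\mathbb Ey^0(t)^j|\le Cj!\,a_n(t)^{2-j}$. Summing over even $j$ yields
$$
N\,\mathbb E\big[y^0(t)^2e^{B|y^0(t)|}\big]=O(1),\qquad N\,\mathbb E\big[y^0(t)^4e^{B|y^0(t)|}\big]\to0.\tag{17}
$$
The process $Y^0$ is centred and has stationary increments, and $\mathbb EY^0(t)^2\to\chi\sigma(t)$ by Lemma 3. Lyapunov's theorem gives convergence of its finite-dimensional distributions.

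If $\chi>0$, Lyapunov's condition also holds for the initial size, since (15) gives $\mu_\varepsilon(|T|^4)\le C\varepsilon^{-7}$ and $N\varepsilon\to\infty$. By stationarity, $\mathrm{Cov}(|T_0|,X_t)=-\mathbb EX_t^2/2$. The covariance of $Y^0(t)$ with the standardised initial size is thus $O(\varepsilon\Lambda^H)$, which proves the asymptotic independence.

For $1/(n\Lambda)\le t\le L$, we have $wt^H=\sqrt n(\Lambda t)^H\ge c(1+\Lambda t)^{2H}$, and so $a_n(t)\ge ct^{-H}$. For each fixed $\theta>0$ and large $n$, (16) therefore gives
$$
\sup_{t\le L}\mathbb Ee^{\theta|Y^0(t)|}\le C,\qquad \sup_{1/(n\Lambda)\le t\le L}\mathbb Ee^{c|Y^0(t)|/t^H}\le C.\tag{18}
$$

*Step 2: time reversal.* We use the fluctuation identity of Crooks (1999). Let $\mathbb P^\beta$ be the law of the path up to rescaled time $t$. Let $\tilde{\mathbb P}^\beta$ be the law obtained by running from $\mu_\varepsilon^{\otimes N}$ with forcing $\beta(t-\cdot)$ and then reversing the path. Then
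$$
\frac{\mathrm d\mathbb P^\beta}{\mathrm d\tilde{\mathbb P}^\beta}=\exp\Big\{\int_0^t\beta\,\mathrm dY\Big\},\tag{19}
$$
where $Y$ is the rescaled change in size along the path. Indeed, the holding factors in the two path densities coincide. A birth at rescaled time $r$ contributes $b_\varepsilon D^{-d}e^{\beta(r)/w}$ to their ratio, and a death contributes the inverse. The powers of $b_\varepsilon D^{-d}$ cancel against the ratio of the initial probabilities.

In particular, $\mathbb P(Y^{\pm B}(t)=x)=e^{\pm Bx}\,\mathbb P(Y^{\pm B}(t)=-x)$. This expresses the positive part of $Y^B$ through its negative part, which is at most $|Y^0|$ by monotonicity. The symmetric statement holds for $Y^{-B}$. Since $Y^{-B}\le Y^\beta\le Y^B$, every increasing function $F$ with $F(0)=0$ satisfies
$$
\mathbb EF(|Y^\beta(t)|)\le2\,\mathbb E\big[F(|Y^0(t)|)\,e^{B|Y^0(t)|}\big].\tag{20}
$$
This holds for every forcing bounded by $B$, and also with $y$ in place of $Y$.

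*Step 3: the response.* The same symmetry gives
$$
\mathbb Ey^B=\mathbb E\big[y^B\tanh(By^B/2)\big]\le\tfrac B2\,\mathbb E(y^B)^2,
$$
and likewise for $-y^{-B}$. Put $\bar y:=y^B(t)-y^{-B}(t)\ge|y^\beta(t)-y^0(t)|$. By (17) and (20), $N\mathbb E\bar y=O(1)$ and $N\mathbb E\bar y^4\to0$. Hölder's inequality gives $N\mathbb E\bar y^2\to0$. Hence $Y^\beta(t)-Y^0(t)$ has bounded mean and vanishing variance.

To identify the mean, take $0=t_0<\dots<t_j=t$ such that $\beta=\beta_i$ on $[t_{i-1},t_i)$. Let $\Sigma$ be the covariance matrix of the increments of $\sqrt\chi\,W$ over these intervals. Along a subsequence, the increments of $Y$ converge to $\mathcal N(\mathbf m,\Sigma)$ under $\mathbb P^\beta$ and to $\mathcal N(-\tilde{\mathbf m},\Sigma)$ under $\tilde{\mathbb P}^\beta$, for some vectors $\mathbf m$ and $\tilde{\mathbf m}$. Testing (19) against continuous functions with compact support shows that the first law is the exponential tilt of the second. Thus
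$$
\mathbf m=-\tilde{\mathbf m}+\Sigma(\beta_1,\dots,\beta_j)^{\top}.
$$
When $j=1$, the forcing equals its reversal, so $m_1=\tilde m_1=\beta_1\Sigma_{11}/2$. In general, the reversed forcing starts with the constant $\beta_j$, so this case gives $\tilde m_j=\beta_j\Sigma_{jj}/2$. Therefore
$$
m_j=\sum_{i<j}\beta_i\Sigma_{ij}+\tfrac12\beta_j\Sigma_{jj}=\chi\big(\mathcal I\beta(t_j)-\mathcal I\beta(t_{j-1})\big).
$$
The last equality uses $\Sigma_{jj}=\chi\sigma(t_j-t_{j-1})$ and, for $i<j$,
$$
\Sigma_{ij}=\tfrac\chi2\big\{\sigma(t_j-t_{i-1})-\sigma(t_j-t_i)-\sigma(t_{j-1}-t_{i-1})+\sigma(t_{j-1}-t_i)\big\}.
$$
By induction on $j$, $Y^\beta(t)-Y^0(t)\to\chi\mathcal I\beta(t)$ in probability.

*Step 4: tightness.* The integral $\int_0^r\beta\,\mathrm dY^\beta$ is a linear combination of boundedly many values of $Y^\beta$. By (18) and (20), its exponential has bounded mean. Let $\mathbf T_r$ be the forest at rescaled time $r$. By (19) and the Cauchy–Schwarz inequality,
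$$
\mathbb E^\beta F(\mathbf T_r)\le C\,\mu_\varepsilon^{\otimes N}(F^2)^{1/2}\qquad\text{for all }F\ge0.
$$
The Markov property, (20) and (18) now give, for $t\ge1/(n\Lambda)$,
$$
\mathbb E|Y^\beta(r+t)-Y^\beta(r)|^4\le C\big(\mathbb E|Y^{\beta(r+\cdot)}(t)|^8\big)^{1/2}\le Ct^{4H}.
$$
Since $4H>1$, the linear interpolations of $Y^\beta$ on the grid of mesh $1/(n\Lambda)$ are tight in $C[0,L]$.

With probability tending to 1, the total size is at most $2n$ at all grid points. While it is at most $3n$, the number of jumps in a grid interval is dominated by a Poisson variable with bounded mean. The maximum of these numbers over all intervals is $O_{\mathbb P}(\log n)=o_{\mathbb P}(w)$. The interpolation error therefore vanishes, and the convergences in Steps 1 and 3 hold for the processes. ∎

*Proof of Lemma 1.* Write $k=k_n$.

*Step 1: the skeleton.* Choose $J:=\lfloor(n/w)^{1/5}\rfloor$ nodes of the initial tree $T$, independently and uniformly. Let $S$ consist of these nodes and their ancestors. The probability of obtaining a given $S$ is the same for all $T\supseteq S$ of size $k$. Given $S$, the tree $T$ is therefore uniform among these trees.

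We use the convergence of conditioned critical Galton–Watson trees with finite variance to the continuum random tree (Aldous, 1993). It implies that the height of $T$ is $O_{\mathbb P}(\sqrt k)$. It also implies that the number of nodes spanned by the root and $j$ uniform nodes, divided by $\sqrt k$, converges to a constant times the square root of a $\mathrm{Gamma}(j,1)$ variable. Since $J\to\infty$, we obtain, in probability,
$$
|S|/\sqrt n\to\infty,\qquad |S|/(J^2\sqrt n)\to0.
$$
From now on we condition on a sequence of skeletons with these properties.

The $N:=(d-1)|S|+1$ available nodes of $S$ are the roots of possibly empty subtrees of $T$, which we call *blocks*. For every $\varepsilon$, the blocks are distributed as i.i.d. trees with law $\mu_\varepsilon$, conditioned to have total size $k-|S|$. Choose $\varepsilon$ so that $N\alpha/\varepsilon=k-|S|$. Then $\varepsilon\sim N/(dn)$, so $n\varepsilon^2\to\infty$ and $w\varepsilon^2\le CJ^4w/n\to0$. We take $b:=b_\varepsilon$.

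Call the process *frozen* if the nodes of $S$ are never deleted. Its blocks evolve independently given their initial states. We first prove the lemma for the frozen process.

*Step 2: the conditioning.* By the formula of Dwass (1969), $N'$ independent trees with law $\mu_\varepsilon$ have total size $j$ with probability
$$
\frac{N'}{dj+N'}\,\mathbb P\big(\mathrm{Bin}(dj+N',\alpha)=j\big).
$$
Let $N'$ be of order $N$, and write $j=N'\alpha/\varepsilon+x(N'\alpha\bar\alpha/\varepsilon^3)^{1/2}$. For bounded $x$ we have $dj+N'\sim N'/\varepsilon$, because $N\varepsilon\to\infty$. By the de Moivre–Laplace theorem, the probability above is asymptotic to
$$
(2\pi N'\alpha\bar\alpha/\varepsilon^3)^{-1/2}e^{-x^2/2},\tag{21}
$$
uniformly for bounded $x$.

Take a set of blocks determined by $S$, whose proportion tends to $\chi<1$. Let $\zeta_n$ be their centred initial size, divided by $(N\alpha\bar\alpha/\varepsilon^3)^{1/2}$. Under the i.i.d. law, $\zeta_n\Rightarrow\zeta\sim\mathcal N(0,\chi)$. By (21), the density of their conditional law with respect to the i.i.d. law converges in distribution to
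$$
(1-\chi)^{-1/2}\exp\{-\zeta^2/(2(1-\chi))\}.
$$
This limit has mean 1, so the densities are uniformly integrable. By Lemma 4, it is independent of the limit of $Y^0$. The two displayed conclusions of Lemma 4 therefore hold for these blocks under the conditional law. When $\chi=0$, the two laws are asymptotically equal in total variation.

Split the blocks into two sets with proportions $1-\eta$ and $\eta$, and let $\eta\to0$. This proves the lemma for the frozen process.

*Step 3: releasing the skeleton.* Fix $\beta$ with $|\beta|\le B$. The free process is contained in the frozen one. It remains to show that their sizes differ by $o_{\mathbb P}(w)$, uniformly up to time $\Lambda L$.

Let $h:=\lceil J\Lambda^H\rceil$, so that $(Jh)^2\le4J^4w^2/n=o(w)$. Let $S'$ be the set of nodes of $S$ with fewer than $h$ descendants in $S$, counting the node itself. Since $S$ has at most $J$ removable nodes, $|S'|\le Jh$. The set $S\setminus S'$ is a tree with at most $J$ removable nodes. Each of them has at least $h$ blocks below it, and we select $h$ of these. The argument involves only the selected blocks and those attached to $S'$. Their number is $O(Jh)=o(N)$, so by Step 2 we may treat them as i.i.d.

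Define $\varepsilon'$ by $b_{\varepsilon'}=b_\varepsilon e^{-B/w}$. Then $\varepsilon'=O(w^{-1/2})=o(\Lambda^{-H})$, and each block dominates a stationary free process with parameter $\varepsilon'$. If $t_\varnothing$ is the first time at which the latter is empty, the strong Markov property gives $\mathbb P(t_\varnothing\le t)\,u_{\varepsilon'}(t)\le\mu_{\varepsilon'}(\varnothing)$. Hence
$$
\mathbb P(t_\varnothing>\Lambda L)\ge\big(g(\Lambda L)-\varepsilon'\big)/d\ge c\Lambda^{-H}.
$$
With probability at least $1-Je^{-cJ}$, each removable node of $S\setminus S'$ therefore has a block below it that is never empty in the frozen process.

Such a block evolves identically in the free process as long as its parent is present, and it prevents that parent from being deleted. On this event, no node of $S\setminus S'$ is ever deleted. The two processes then differ only in $S'$ and in the blocks attached to $S'$, of which there are at most $dJh$.

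Since $\mu_\varepsilon(|T|>x)\le\mu_0(|T|>x)\le Cx^{-1/2}$, these blocks have initial total size $O_{\mathbb P}((Jh)^2)=o_{\mathbb P}(w)$. By Lemma 4 with $\chi=0$, their total size changes by $o_{\mathbb P}(w)$, uniformly in time. ∎

## 8. Proofs of Proposition 1 and Corollary 1

We use the following facts from Schilling, Song and Vondraček (2012, Chapters 2, 6 and 7). A nonzero function is a Stieltjes function if and only if its reciprocal is a complete Bernstein function. The Stieltjes functions that vanish at infinity are the Laplace transforms of the locally integrable completely monotone functions.

*Proof of Proposition 1.* The monotonicity properties of $g$ follow from those of $u_0$, and (5) is (11) with $\varepsilon=0$. Put
$$
\Psi:=\psi\circ g=\tfrac D2g^2(1+O(g)),\qquad \Omega(t):=1+\int_0^t\Psi,\qquad \vartheta(t):=-\frac{tg'(t)}{g(t)}.
$$
We also write $\Omega$ for the measure with a unit atom at 0 and density $\Psi$. We shall show that $\vartheta$ converges at a polynomial rate. Below, $\eta>0$ may decrease from line to line, and $\asymp$ denotes equality up to constant factors.

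*Step 1: bounds on $g$.* For $t\ge1$, equation (5) at $s=1/t$ gives $\Omega(t)\le CtG(1/t)^2$. For $\gamma\in(0,1)$, the Cauchy–Schwarz inequality then gives
$$
G(1/t)\le g(\gamma t)+\frac1t\int_0^{\gamma t}g\le g(\gamma t)+C\sqrt\gamma\,G(1/t).
$$
For a small fixed $\gamma$, we get $G(1/t)\le2g(\gamma t)$, and so $\Omega(t)\le\Omega(t/\gamma)\le Ctg(t)^2$. Conversely, $\Omega(t)\ge t\Psi(t)$. In particular $\Omega'/\Omega\ge\eta/t$. For $t\ge1$ and $0\le y\le t$, we conclude that
$$
\Omega(t)\asymp tg(t)^2,\qquad g(t/2)\le Cg(t),\qquad \frac{\Omega(y)}{\Omega(t)}\le C\Big(\frac{1+y}{t}\Big)^{\eta}.\tag{22}
$$
By convexity, $\vartheta(t)\le2g(t/2)/g(t)$, so $\vartheta$ is bounded.

*Step 2: a Markov kernel.* The function $1-G$ is the Laplace transform of $-g'$. Thus $1/(1-G)$ is a complete Bernstein function, equal to 1 at 0, and $1/(1-G)\pm1$ are complete Bernstein functions too. There are therefore completely monotone functions $\kappa$ and $\nu$ with Laplace transforms
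$$
\hat\kappa=\frac{1-G}{DG},\qquad \hat\nu=\frac{1-G}{D(2-G)},
$$
and $\int_0^\infty\nu\le1$. By (5) and the definition of $\kappa$,
$$
g=\kappa*\Omega,\qquad g+D\,\kappa*g=1,\tag{23}
$$
where $\Omega$ acts as a measure. The first identity says that
$$
\Pi(t,\mathrm dy):=\kappa(t-y)\,\Omega(\mathrm dy)/g(t)
$$
is a probability measure on $[0,t)$. The second gives $t\kappa(t)\le\int_0^t\kappa\le1/(Dg(t))$.

Since $\vartheta$ is bounded, for small $\gamma$ and large $t$ we have
$$
\Pi\big(t,[(1-\gamma)t,t)\big)\le\frac{\Psi((1-\gamma)t)}{Dg(t)^2}\le\frac34.
$$
The remaining mass is at most $\kappa(\gamma t)\Omega(t)/g(t)$, which is thus at least $1/4$. Together with (22), this proves the first of the estimates
$$
\kappa(t)\asymp\frac{1}{tg(t)},\qquad g(t)\le Ct^{-\eta},\qquad t\ge1.\tag{24}
$$
The second follows because $t\kappa(t)\ge c\int_0^t\kappa$ forces $\int_0^t\kappa\ge ct^\eta$.

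*Step 3: $\vartheta$ is almost harmonic.* Apply $s\,\mathrm d/\mathrm ds$ to (5). We use $s(\mathcal L\phi)'=\mathcal L(-t\phi')$ and
$$
\frac{(1-G)^2}{DG(2-G)}=\frac{\hat\kappa-\hat\nu}{2}.
$$
With $\delta_0$ the unit atom at 0, the result is
$$
g\vartheta=\tfrac12(\kappa-\nu)*\big(\delta_0+\psi'(g)\,g\vartheta\big)=(\kappa-\nu)*\big((\vartheta+O(g))\,\Omega\big).
$$
For $t\ge4$, the estimates (22) and (24) give
$$
(\nu*\Omega)(t)\le\nu(t/2)\,\Omega(t)+\Psi(t/2)\le Cg(t)^2,
$$
$$
\int g(y)\,\Pi(t,\mathrm dy)\le g(\sqrt t)+\frac{\kappa(t/2)\,\Omega(\sqrt t)}{g(t)}\le Ct^{-\eta}.
$$
Dividing by $g(t)$, we obtain
$$
\vartheta(t)=\int\vartheta(y)\,\Pi(t,\mathrm dy)+O(t^{-\eta}).\tag{25}
$$

*Step 4: coupling.* Let $t>x\ge4$. Run the decreasing Markov chain with kernel $\Pi$ from $t$, and let $E_t$ be its first position in $[0,x]$. The density of $\Pi(t,\cdot)$ is at least $\kappa(t)\Psi(t)/g(t)\ge c/t$. Each step thus halves the position with probability bounded below, and the expected number of visits to any dyadic interval is bounded. Summing the errors in (25) gives
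$$
\vartheta(t)=\mathbb E\vartheta(E_t)+O(x^{-\eta}).
$$

The law of $E_t$ is a mixture, over $r>x$, of the probability measures proportional to $\kappa(r-y)\,\Omega(\mathrm dy)$ on $[0,x]$. Their normalising constants are of order $\kappa(r)\Omega(x)$. The lower bound holds because $\kappa$ decreases. For $r\ge2x$, the upper bound follows from $\kappa(r/2)\le C\kappa(r)$. For $r<2x$, it follows from (23) and $g(r)\le C\kappa(r)\Omega(x)$. Consequently,
$$
\mathbb P(E_t\in\mathrm dy)\ge c\,\frac{\Omega(\mathrm dy)}{\Omega(x)}\ \text{ on }[0,x],\qquad \mathbb P(E_t\le y)\le C\Big(\frac{1+y}{x}\Big)^\eta.
$$

By the first bound, for $t,t'>x$ we can couple $E_t$ and $E_{t'}$ so that they differ with probability at most $1-c$. By the second bound and Hölder's inequality, there is $\eta'\in(0,\eta)$, independent of $x,t,t'$, such that
$$
\mathbb E\Big[\Big(\frac{1+x}{1+E_t\wedge E_{t'}}\Big)^{\eta'};\,E_t\ne E_{t'}\Big]\le1-\frac c2.
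$$
Let $\omega(y)$ be the oscillation of $\vartheta$ on $[y,\infty)$, and put $\omega^*(x):=\sup_{y\le x}(1+y)^{\eta'}\omega(y)$, which is finite. Since $|\vartheta(E_t)-\vartheta(E_{t'})|\le\omega(E_t\wedge E_{t'})$, we have shown that $\omega^*(x)\le C+(1-c/2)\,\omega^*(x)$. Hence $\omega^*$ is bounded, and $\vartheta(t)=\vartheta_\infty+O(t^{-\eta'})$ for some constant $\vartheta_\infty$.

*Step 5: the exponent.* Integrating gives $g(t)\sim c_0t^{-\vartheta_\infty}$ with $c_0\in(0,\infty)$. By (22) and (24), $0<\vartheta_\infty<1/2$. As $s\to0$,
$$
G\sim c_0\Gamma(1-\vartheta_\infty)s^{\vartheta_\infty},\qquad Q\sim\tfrac D2c_0^2\,\Gamma(1-2\vartheta_\infty)s^{2\vartheta_\infty}.
$$
Substitution in (5) shows that $\vartheta_\infty$ solves (4), so $\vartheta_\infty=H$.

Finally, $2/(s+Q)=2\hat\kappa(1+D\hat\kappa)$. Thus $\sigma_0(t)=2\int_0^t(\kappa+D\,\kappa*\kappa)$, which is continuous and increasing. Its asymptotic behaviour follows from Karamata's Tauberian theorem. ∎

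*Proof of Corollary 1.* Equation (6) is now linear, so $Z$ is Gaussian. It is stationary as the continuous limit of stationary chains. Multiplying (6) by $Z(0)$ and taking expectations gives $\rho=1-\mathcal I\rho$, which is the first formula in (7).

The Laplace transform of $\rho$ is thus $1/(s+s\mathcal L\sigma/2)$. The function $s\mathcal L\sigma/2$ is either $1/(1+\hat\Psi)$ or a multiple of $s^{1-2H}$. Since $\Psi$ is completely monotone, it is a complete Bernstein function in both cases. Hence $\rho$ is completely monotone. As $s\to0$, we have $\mathcal L\rho\sim2s^{2H}/(c_1\Gamma(1+2H))$. Karamata's theorem and the monotone density theorem give $\rho(t)\sim c_2t^{-2H}$. This is not integrable. Since a continuous stationary Gaussian Markov process has an exponential ACF, $Z$ is not Markov.

For the last claim, let $\rho_n$ be the ACF of $K$ and $\varpi_n$ its spectral measure on $[-1,1]$. If $\mathbb EZ^n(0)^2\to1$, uniform integrability gives $\rho_n(\lfloor n\Lambda t\rfloor)\to\rho(\lambda t)$. For $z\in(0,1)$, the integrated autocorrelation time satisfies
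$$
\int\frac{1+x}{1-x}\,\varpi_n(\mathrm dx)\ge\int\frac{2zx}{1-zx}\,\varpi_n(\mathrm dx)=2\sum_{m\ge1}z^m\rho_n(m).
$$
Take $z=e^{-s/(n\Lambda)}$ and divide by $n\Lambda$. The right side converges to $2\int_0^\infty e^{-st}\rho(\lambda t)\,\mathrm dt$, which tends to infinity as $s\to0$. ∎
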